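\documentclass{article}

\usepackage{fullpage}
\usepackage[skip=5pt]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=cyan,urlcolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\epsilon}{\varepsilon}

\title{\huge\textsc{The Information Staircase}\\ \textsc{of Anonymous Traffic Counts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

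\begin{document}

\maketitle

\noindent\rule{\textwidth}{0.4pt}\\[5pt]
\textbf{Abstract.} This paper determines how much anonymous counters reveal about the number of trips made for each purpose, when a traveller is recorded by every counter along the way. Trips form a Poisson process of scale $N$ with bounded density on a street network, and each has a constant speed drawn from an interval. They are observed through the exact hourly totals of $J$ well-spread counters. If short trips occur everywhere, the Fisher information per trip is asymptotically a staircase in $J$. Steps can occur only at $J\asymp N$ and at $J\asymp N^{(r-1)/(r-2)}$, $r\geq3$. Away from these scales, the information is given by an explicit orthogonal projection, and for $1\ll J\ll N$ linear statistics carry all of it. The later steps are also the points at which privacy fails. A traveller who is under way at $r$ changes of hour can be traced from one sighting above the threshold for $r$, and cannot be traced below it. The same exponents govern fixed counters with shrinking time steps.\\[3pt]
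\rule{\textwidth}{0.4pt}

\section{Introduction}

Automatic counters appeal to cities for two reasons: they are cheap to multiply, and they record no identities. Aza\"{\i}s, Marion and Patout \cite{AMP} recently proposed to recover from such data the number of trips made for each purpose. They derive the mean counts, through attendance functions, from a microscopic model in which independent individuals travel at constant speed between two activities. They then treat the counts as independent Poisson variables, and obtain a Fisher information proportional to the number $J$ of counters.

In the microscopic model itself the counts are strongly dependent, since one cyclist passes many counters. No array of counters can reveal more than the list of all trips, so the information per trip must remain bounded as $J$ grows. Two questions are therefore open in this model. How much do $J$ counters know about the population? And when do they start to know something about an individual? The likelihood gives little direct help, being a sum over all the ways of splitting a large integer array into trips. A Gaussian approximation is not a safe guide either, because an integer array can encode much more than its linear statistics.

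In this article we answer both questions on an arbitrary finite network, outside finitely many critical scales of $J$. The trips form a Poisson process of scale $N$ with bounded density, the counts are exact, and the counters are well spread. Call each change of hour a \textit{tick}, and call the list of positions of a traveller at successive ticks a \textit{track}. Let $M$ be the largest number of ticks in a trip. Suppose that speeds range over an interval and that short trips occur everywhere. Theorem~\ref{thm:main} states that the score of the counts is asymptotically an orthogonal projection of the score of the complete data. The space on which one projects grows by steps:
\begin{center}
\begin{tabular}{ll}
\hline
Number of counters & What the counts are worth\\
\hline
$1\ll J\ll N$ & their linear combinations\\
$N\ll J\ll N^{(M-1)/(M-2)}$ & also all endpoints and tick positions, unlinked\\
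$N^{(r-1)/(r-2)}\ll J\ll N^{(r-2)/(r-3)}$, $4\le r\le M$ & also the tracks with at least $r$ ticks\\
$N^2\ll J$ & also the tracks with three ticks, and nothing more\\
\hline
\end{tabular}
\end{center}
When $M\le2$, the second line applies to every $J\gg N$. The first step is always strict, and we give an example in which all steps are strict.

The thresholds $N^{(r-1)/(r-2)}$ also settle the second question, and here short trips are not needed. Suppose that an observer sees a traveller at one tick. In the limit, the counts reveal the track if it is long enough, and otherwise only the fact that it is too short (Theorem~\ref{thm:trace}). An observer who sees only the departure learns nothing, whatever the number of counters. Both theorems have counterparts for a fixed set of counters whose time step shrinks (Theorem~\ref{thm:time}).

Inference from link counts is classical under the name of network tomography \cite{Vardi,Hazelton}. There the routes and counters are fixed, and the lattice likelihood is often replaced by a normal one or by generalized least squares \cite{Cascetta}. In the present model, our result identifies the range $J\ll N$ in which linear statistics lose nothing.

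Another line of work concerns broken samples, in which the two coordinates of a bivariate sample are observed without their pairing \cite{BaiHsing,JWX}. The closest result to Theorem~\ref{thm:main} is due to Harchaoui, Liu and Pal \cite{HLP}. Under integrability and spectral gap assumptions, they show that the conditional mean of a linear statistic given the two marginal samples is, to first order, its additive projection. Their joint law has a density with respect to the product of its marginals. Three positions of one constant-speed traveller have no such density. This singularity creates the upper steps of the staircase.

The exponents themselves come from a familiar computation, the expected number of spurious alignments, or ghost particles, in particle velocimetry \cite{Maas}. Our reconstruction above a threshold is the usual elimination of candidates, analysed for discrete tomography by Petra, Schn\"orr and Schr\"oder \cite{PSS}. Recovery thresholds are also known for two noisy snapshots \cite{KNW}, and have been predicted for several snapshots with independent weights \cite{ATSZ}. These works concern the recovery of a configuration. Our main point is that, below a threshold, the corresponding alignments contribute nothing at first order to the Fisher information.

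To prove it, we never evaluate the likelihood. We consider the mean effect of one additional trip on an arbitrary statistic of the counts. The Fock space isometry \cite{LP} forces this effect to respect certain exchanges of trips that leave the counts unchanged, in the spirit of the switching components of discrete tomography \cite{Ryser}. The admissible exchanges depend on $J$, and the resulting functional equations can be solved.

Section~\ref{sec:setting} introduces the model. Section~\ref{sec:stat} presents the staircase and illustrates it on a guiding example. Section~\ref{sec:privacy} deals with individual privacy, and Section~\ref{sec:time} with short time steps. Theorem~\ref{thm:main} is proved in Appendices~\ref{app:lower} and~\ref{app:upper}, and its consequences in Appendix~\ref{app:cons}. Appendices~\ref{app:trace} and~\ref{app:time} contain the proofs of the other two theorems.

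\section{Setting of the problem}\label{sec:setting}

\subsection{From individual trips to counts}

The street network $\mathcal E$ is a finite metric graph, and each edge $e$ is identified with an interval $(0,\ell_e)$. The observation period $[0,I]$ consists of the hours $T_i=(i-1,i)$, and the ticks are the times $1,\dots,I-1$. Speeds belong to a set $\mathcal V\subset(0,\infty)$. It is either a nondegenerate compact interval with Lebesgue measure, in which case we put $d=1$, or a finite set with counting measure, in which case we put $d=0$.

A trip $\omega$ follows an injective path from an origin $x^0$ to a destination $x^e$. It leaves at time $t^0$, moves at a constant speed $v\in\mathcal V$, and takes place within $[0,I]$. Its \textit{route} is the sequence of oriented edges that it uses, and there are finitely many routes. The set $\Omega$ of trips carries the measure $\lambda$ equal to $dx^0\,dx^e\,dt^0\,dv$ on each route. Null sets are ignored.

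Each journey type $k\le K$ has a known bounded probability density $p_k$ with respect to $\lambda$, and an expected number of trips $N\theta_k$. The scale $N$ tends to infinity, and $\theta\in(0,\infty)^K$ is the unknown. The trips form a Poisson process $\Pi$ with intensity
\[
N\mu,\qquad \mu:=\sum_{k=1}^K\theta_kp_k\,\lambda .
\]
Let $c_{i,x}(\omega)$ be the indicator that $\omega$ passes $x$ during $T_i$, in either direction. A counter at $x$ reports
\[
n(i,x)=\Pi(c_{i,x}):=\sum_{\omega\in\Pi}c_{i,x}(\omega).
\]
The attendance function of \cite{AMP} is $a_k(i,x)=\int c_{i,x}\,p_k\,d\lambda$. Each single count has the Poisson law with mean $N\langle\theta,a(i,x)\rangle$ postulated there, but we keep the dependence between counts.

The data $Y$ are the counts of $J=J(N)$ counters, placed in the interior of edges. The counters cut the edges into intervals called \textit{cells}. We use two assumptions.
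\begin{itemize}
\item[(S)] There are $\ell_0,c>0$ such that $\sum_kp_k\ge c$ on all trips of length at most $\ell_0$.
\item[(C)] $J\to\infty$, and the lengths of the cells satisfy $\sum_b|b|^2=O(1/J)$.
\end{itemize}
Assumption (S) puts no lower bound on the density of long trips. Assumption (C) holds for equally spaced counters. If the counters are drawn independently from a density bounded below, then $\EE\sum_b|b|^2=O(1/J)$, and the limits below hold in probability over the draw.

\subsection{Marks and tracks}

Along an edge, the vector $(c_{i,x}(\omega))_{i\le I}$ is a step function of $x$. Write $(\be_i)$ for the canonical basis of $\RR^I$. This function jumps by $\pm\be_i$ at an end of the trip that falls in hour $i$. It jumps by $\pm(\be_{i+1}-\be_i)$ at the position occupied at tick $i$, with sign $+$ when the motion follows the orientation of the edge.

A jump $\beta$ at position $z$ of edge $e$ is called a \textit{mark} $(\kappa,z)$ of \textit{kind} $\kappa=(e,\beta)$. A trip has two end marks and a number $m(\omega)$ of tick marks. Its \textit{track} $\tau(\omega)$ is the list of its tick marks. We denote by $M$ the essential supremum of $m$ under $\mu$. If $c_{i,e}$ is the limit of $c_{i,x}$ at the beginning of edge $e$, then
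\begin{equation}\label{eq:marks}
c_{i,x}(\omega)=c_{i,e}(\omega)+\sum_{\substack{\text{marks }((e,\beta),z)\text{ of }\omega\\ z<x}}\beta_i,\qquad x\in e.
\end{equation}

\subsection{Guiding example: definition}

Our example is a single street, in two versions.

In the \textit{short street}, $\mathcal E=[0,1]$, $I=1$, $\mathcal V=\{2\}$, $K=1$ and $\theta=1$. Origin and destination are independent and uniform. The departure time is uniform among those that keep the trip within the hour.

In the \textit{long street}, $I\ge4$, $\mathcal V$ is an interval, and $\mathcal E$ is a segment longer than $I\max\mathcal V$, so that $M=I-1$. There are two journey types, a slower one with $p_1\propto1$ and a faster one with $p_2\propto\exp(v)$. Both versions satisfy (S).

\section{Statistical model}\label{sec:stat}

\subsection{Statistical framework}

From now on, norms and inner products are those of $\LL^2(\mu)$ or of its tensor powers. We write
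\[
\hPi(s):=\frac{1}{\sqrt N}\Big(\Pi(s)-N\int s\,d\mu\Big),\qquad s_k:=\frac{p_k}{\sum_l\theta_lp_l}.
\]
If all trips were observed, without their purposes, the score for $\theta_k$ would be $\sqrt N\,\hPi(s_k)$. The score of the counts is its conditional expectation given $Y$. Their Fisher information $\mathcal I_N$ is therefore $N$ times the covariance matrix of $(\EE[\hPi(s_k)\mid Y])_{k\le K}$.

The limits involve the following closed subspaces of $\LL^2(\mu)$.
\begin{itemize}
\item $V_\lin$ is generated by all the functions $c_{i,x}$.
\item $V_\infty$ is generated by $V_\lin$ and the functions $\omega\mapsto\sum_{\text{marks of }\omega}\varphi(\kappa,z)$, with $\varphi$ bounded and measurable.
\item $V_r$ is generated by $V_\infty$ and the functions $G(\tau)\ind_{\{m\ge r\}}$, with $G$ bounded and measurable.
\end{itemize}
Thus $V_\lin\subset V_\infty=V_{M+1}\subset V_M\subset\cdots$. The thresholds are
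\[
J_m:=N^{\frac{m-1}{m-1-d}}\quad\text{for }m\ge2+d,\qquad J_m:=\infty\quad\text{for }m\le 1+d.
\]
For $r\in\{2+d,\dots,M\}\cup\{\infty\}$, we say that the counters have \textit{level} $r$ if, for every $m\le M$,
\[
J\ll J_m\ \text{ when }m<r,\qquad\qquad J\gg J_m\ \text{ when }m\ge r.
\]
Here $\ll$ means that the ratio tends to zero. A finite level implies $J\gg N$, and $J\ll N$ implies level $\infty$.

\subsection{Asymptotic results in number of counters}

\begin{theorem}\label{thm:main}
Assume (S) and (C). Suppose either that $J\ll N$, and put $V=V_\lin$, or that $J\gg N$ and the counters have level $r$, and put $V=V_r$. Let $P$ be the orthogonal projection on $V$. Then, for every $s\in\LL^2(\mu)$,
\[
\EE\big[\hPi(s)\mid Y\big]-\hPi(Ps)\longrightarrow0\qquad\text{in mean square.}
\]
In particular,
\[
\frac1N\,\mathcal I_N\longrightarrow\mathcal I(V):=\big(\langle Ps_k,Ps_l\rangle\big)_{k,l\le K}.
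\]
\end{theorem}

For $d=1$ this is the table of the introduction. For $d=0$, which includes the common speed used in the simulations of \cite{AMP}, all the steps merge into one at $J\asymp N$.

The first plateau has a concrete description. Take finitely many pairs $(i,x)$. Let $A$ be the matrix of their attendances, with one row per journey type, and let $\Sigma$ be the Gram matrix of the corresponding $c_{i,x}$. Since $\langle s_k,c_{i,x}\rangle=a_k(i,x)$, projection on their span gives the matrix $A\Sigma^+A^\top$, where $\Sigma^+$ is the pseudo-inverse. This is the information of generalized least squares, and it increases to $\mathcal I(V_\lin)$ as the positions become dense. The independent model of \cite{AMP} amounts to keeping only the diagonal of $\Sigma$.

The whole local experiment converges as well.

\begin{corollary}\label{cor:lan}
Under the assumptions of Theorem~\ref{thm:main}, let $\mathcal L(\theta,Y)$ be the exact likelihood of the counts. For every $h\in\RR^K$,
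\[
\log\frac{\mathcal L(\theta+h/\sqrt N,Y)}{\mathcal L(\theta,Y)}=\sum_{k=1}^Kh_k\,\hPi(Ps_k)-\frac12h^\top\mathcal I(V)h+o_\PP(1).
\]
\end{corollary}

When $\mathcal I(V)$ is invertible, its inverse is therefore the efficiency bound of the convolution and local minimax theorems \cite[Chapter 8]{vdV}.

\subsection{Guiding example: height of the steps}

In the short street, the mean length of a trip that passes $x$ is $1/2$, whatever $x$. Hence the projection of $s_1=1$ on $V_\lin$ is $2|x^e-x^0|=2\int c_{1,x}\,dx$, whose squared norm is $2/3$. Every trip has two end marks, so $1\in V_\infty$. Theorem~\ref{thm:main} gives
\[
\mathcal I_N\sim\tfrac23N\quad\text{if }1\ll J\ll N,\qquad\qquad\mathcal I_N\sim N\quad\text{if }J\gg N.
\]
For uniformly placed counters, the independent model predicts $NJ/3$. The next result shows that none of the steps in Theorem~\ref{thm:main} can be removed.

\begin{proposition}\label{prop:strict}
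Under (S), one always has $\theta^\top\mathcal I(V_\lin)\theta<\theta^\top\mathcal I(V_\infty)\theta$. In the long street, one has in addition $\mathcal I(V_{r+1})_{11}<\mathcal I(V_r)_{11}$ for every $3\le r\le M$.
\end{proposition}

\section{Tracing an individual journey from the counts}\label{sec:privacy}

Let $X$ be a trip independent of $\Pi$, and let $Y^+$ be the counts produced by $\Pi+\delta_X$. This describes the population as seen from a typical traveller. An observer knows the model, the counts $Y^+$, and one exact mark $Z$ of $X$. We set $\tau_r(X)=\tau(X)$ if $m(X)\ge r$, and $\tau_r(X)=\emptyset$ otherwise. Assumption (S) is not used in this section.

\begin{theorem}\label{thm:trace}
Let $f$ be a bounded measurable function on $\Omega$.
\begin{itemize}
\item[(a)] Let $X$ have the law $\mu$ conditioned on being under way at a given tick, an event of positive measure, and let $Z$ be its mark at that tick. If (C) holds and the counters have level $r$, then
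\[
\EE[f(X)\mid Y^+,Z]\longrightarrow\EE[f(X)\mid Z,\tau_r(X)]\qquad\text{in mean square.}
\]
\item[(b)] Let $X$ have the law $\mu/\mu(\Omega)$, and let $Z$ be the mark at its origin. Whatever the number and positions of the counters,
\[
\EE[f(X)\mid Y^+,Z]\longrightarrow\EE[f(X)\mid Z]\qquad\text{in mean square.}
\]
\end{itemize}
\end{theorem}

The transition is thus all-or-nothing for each length of track. When $J\ll N$, which is the range of present installations, the observer's posterior converges to the prior given the sighting. Even when a track is exposed, the counts add nothing about the origin or destination to what the track already implies.

\section{Asymptotic results in number of time steps}\label{sec:time}

A city is more likely to publish finer time stamps than to install more counters than there are trips. We therefore fix the counters and a period $[0,T]$, and divide this period into $I=I(N)\to\infty$ equal steps.

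The marks of a trip are now the pairs $(j,t)$ such that it passes counter $j$ at time $t$. Its track $\tau$ is the set of all its marks, $m$ is their number, and $M$ is again the essential supremum of $m$. The space $V_r$ is generated by the functions $\sum_{\text{marks}}\varphi(j,t)$ and $G(\tau)\ind_{\{m\ge r\}}$. Levels are defined as before, with $I$ in place of $J$.

\begin{theorem}\label{thm:time}
Suppose that the time steps have level $r$. Under (S), the conclusions of Theorem~\ref{thm:main} hold with $V=V_r$. Without (S), the conclusion of Theorem~\ref{thm:trace}(a) holds when $X$ is conditioned to pass a given counter, an event of positive measure, and $Z$ is this passage.
\end{theorem}

With speeds in an interval, the number of time steps at which travellers passing $r\ge3$ counters become traceable is thus of order $N^{(r-1)/(r-2)}$.

\section*{Concluding remarks}

Under our assumptions, the information in anonymous counts saturates twice over. It first reaches the limit of generalized least squares, and stays there until counters are about as numerous as trips. It then reaches the limit of the unlinked marks. Any later first-order gain requires the exposure of individual tracks.

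Several questions are not settled here. We do not treat the critical windows $J\asymp N$ and $J\asymp J_m$. Short trips are essential to our upper bound on the information, and we do not know whether (S) can be dropped. Finally, the positive results rely on exact counts and exactly constant speeds. It would be useful to know how many steps survive when speeds fluctuate.

\appendix

\section{What can be read from the counts}\label{app:lower}

This appendix proves the first half of Theorem~\ref{thm:main}:
\begin{equation}\label{eq:lower}
\hPi(w)-\EE[\hPi(w)\mid Y]\longrightarrow0\quad\text{in mean square, for every }w\in V.
\end{equation}
It does not use (S). Throughout the appendices, $C$ denotes constants that do not depend on $N$.

\subsection{Preliminaries}

For a square-integrable function $F$ of $\Pi$, let $D_\omega F=F(\Pi+\delta_\omega)-F(\Pi)$ and $F_k(\omega_1,\dots,\omega_k)=\EE[D_{\omega_1}\cdots D_{\omega_k}F]$. The Fock space isometry and the Poincar\'e inequality \cite[Chapter 18]{LP} read
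\begin{equation}\label{eq:fock}
\VV(F)=\sum_{k\ge1}\frac{N^k}{k!}\norm{F_k}^2,\qquad\qquad\VV(F)\le N\int\EE\big[(D_\omega F)^2\big]\,\mu(d\omega).
\end{equation}
We also use the Mecke formula \cite[Chapter 4]{LP}. In particular, the mean number of $j$-tuples of distinct points of $\Pi$ in a set $E$ is $N^j\mu^{\otimes j}(E)$.

Unroll a route into an interval, and write the position at time $t$ as $y+tv$. In the coordinates $(x^0,x^e,y,v)$, the measure $\mu$ has bounded support and bounded density. Three facts follow. The position of each mark has a bounded density. Given the track, the two end positions have a joint density. Finally, for intervals $b,b'$ of length at most $1$,
\begin{equation}\label{eq:pair}
\mu(\text{one mark lies in }b\text{ and another in }b')\le C\,|b|\,|b'|^d.
\end{equation}

\subsection{Spurious alignments}\label{ss:chains}

Suppose that $J\gg N$ and that the level is $r$. Choose $\delta=\delta(N)$ with $J\delta\to\infty$ so slowly that
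\[
\epsilon:=N\delta+\delta^{-d}(N\delta)^{r-1}\longrightarrow0,
\]
the second term being omitted if $r=\infty$. A cell is \textit{good} if it lies between two counters and has length at most $\delta$. By (C), the other cells have total length $O(1/(J\delta)+J^{-1/2})=o(1)$. By \eqref{eq:marks}, the difference between the count vectors at the two ends of a good cell is the sum of the jumps inside it. A good cell of edge $e$ \textit{displays} the kind $(e,\beta)$ if this difference equals $\beta$.

A \textit{window} of a trip is either one of its marks, or a run of between $r$ and $M$ consecutive tick marks. A \textit{chain} is a list of pairs (kind, cell), with distinct good cells, that describes a window of some trip in $\Omega$. It is \textit{displayed} if each of its cells displays its kind. The displayed chains are determined by $Y$.

\begin{lemma}\label{lem:chains}
Let $A$ be a set of at most $M+2$ cells. Let $R$ be the number of chains that meet $A$, are not contained in $A$, and have a mark of $\Pi$ in each of their cells outside $A$. Then $\EE[R^2]\le C\epsilon$, uniformly in $A$.
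\end{lemma}

\begin{proof}
We may assume $r<\infty$, since otherwise $R=0$.

\textbf{Step 1.} Let $A'$ be any set of boundedly many cells, and let $1\le j\le M$. Let $E_j(A')$ be the set of $(\omega_1,\dots,\omega_j)$ with the following property: some chain meets $A'$, and its cells outside $A'$ split into $j$ nonempty groups, with $\omega_l$ having a mark in each cell of group $l$. We claim that $N^j\mu^{\otimes j}(E_j(A'))\le C\epsilon$.

Fix the route and the ticks of the trip that defines the chain, the edge of the route used at each tick, the cells of $A'$ that occur with their places in the chain, and the grouping. There are boundedly many choices. The cells of the chain lie within $\delta$ of points $y+iv$, with $i$ ranging over these ticks.

If two of the cells are in $A'$, then $(y,v)$ is known up to $O(\delta)$. The other cells then lie in fixed sets of length $O(\delta)$, and the contribution is $O((N\delta)^j)$. If only one cell is in $A'$, split $\mathcal V$ into $O(\delta^{-d})$ classes of diameter at most $\delta$. For each class, the other cells again lie in fixed sets of length $O(\delta)$. A group of one cell contributes a factor $CN\delta$, and a larger group contributes $CN\delta^{1+d}$ by \eqref{eq:pair}. If there is a larger group, the sum over classes is $O(N\delta)$. Otherwise $j\ge r-1$, and the sum is $O(\delta^{-d}(N\delta)^{r-1})$.

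\textbf{Step 2.} Consider an ordered pair of chains counted by $R$. The first one provides distinct points $(\omega_1,\dots,\omega_j)\in E_j(A)$ of $\Pi$. Let $A'$ consist of $A$ and the cells of their marks. Either the second chain is contained in $A'$, or it provides further distinct points of $\Pi$ forming an element of some $E_{j'}(A')$. The selected points determine the pair of chains up to boundedly many possibilities. The Mecke formula and Step 1 give $\EE[R^2]\le C(\epsilon+\epsilon^2)$.
\end{proof}

Now let $A$ be the set of cells of the marks of a trip $\omega$. Outside a set of pairs $(\omega,\Pi)$ of vanishing measure, these marks lie in distinct good cells, the cells contain no mark of $\Pi$, and $R=0$. Indeed, the marks are at distinct points, $\delta\to0$ and $N\delta\to0$. For such pairs,
\begin{equation}\label{eq:clean}
\begin{minipage}{0.85\textwidth}
no chain meeting $A$ is displayed by $\Pi$, and the chains meeting $A$ that are displayed by $\Pi+\delta_\omega$ are exactly those of the windows of $\omega$.
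\end{minipage}
\end{equation}
The last assertion holds because such a chain is contained in $A$, and the kind of a tick mark determines its tick.

\subsection{Approximation of linear statistics}

The map $w\mapsto\hPi(w)-\EE[\hPi(w)\mid Y]$ is a linear contraction, so it suffices to prove \eqref{eq:lower} for generators of $V$. For $c_{i,x}$, assumption (C) provides counters $x_j\to x$, and $\norm{c_{i,x_j}-c_{i,x}}^2\le C|x_j-x|$. This settles the case $V=V_\lin$.

The remaining generators of $V_r$ may be taken of the form
\[
w(\omega)=\sum_{\text{windows of }\omega}G(\text{window}),
\]
where, for each list of kinds, $G$ is continuous on the product of the closed edges. Indeed, the indicator that the ticks of a trip form a given run is an alternating sum of indicators that they contain this run, extended by at most one tick on each side. So the generators of $V_r$ have the above form with $G$ bounded. Continuous functions are dense in $\LL^2$ of the intensity measure of the windows.

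Let $S$ be the sum of $G$ over the displayed chains, evaluated at the midpoints of their cells. It is a function of $Y$, and $|D_\omega S|\le C(1+R)$. Whenever \eqref{eq:clean} holds, $D_\omega S=w(\omega)+o(1)$ uniformly. The Poincar\'e inequality and Lemma~\ref{lem:chains} give
\[
\VV\big(S-\Pi(w)\big)\le N\int\EE\big[(D_\omega S-w(\omega))^2\big]\,\mu(d\omega)=o(N),
\]
which proves \eqref{eq:lower}.

\section{What cannot be read from the counts}\label{app:upper}

To finish the proof of Theorem~\ref{thm:main}, fix $s\perp V$ and put $F=\EE[\hPi(s)\mid Y]$. We must show that $\VV(F)\to0$. Define
\[
g_N(\omega):=\sqrt N\,\EE[D_\omega F].
\]
The isometry \eqref{eq:fock} and its polarized form give
\begin{equation}\label{eq:kernels}
\norm{g_N}\le\norm s,\qquad\sqrt N\,\norm{F_k}\le\sqrt{k!}\,N^{(1-k)/2}\norm s,\qquad\VV(F)=\EE[F\,\hPi(s)]=\langle g_N,s\rangle.
\end{equation}
It therefore suffices to prove that every weak subsequential limit $g$ of $(g_N)$ belongs to $V$. We fix such a limit.

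Subdividing edges does not change $V$. We subdivide once and for all, away from the counters, so that the graph is simple and every edge is shorter than $\min(\ell_0,\min\mathcal V)/4$. A trip is \textit{short} if it passes at most one node. Short trips have density bounded below, and last less than half an hour. They have at most three marks, whose positions have a joint density.

\subsection{The exchange lemma}

We first build short trips that carry one prescribed mark. Fix a small $\eta>0$, a kind $\kappa=(e,\beta)$ and $z\in(\eta,\ell_e-\eta)$. Let
\[
u=(x^-,x^+,t,v)\in(0,\eta)\times(\ell_e-\eta,\ell_e)\times(0,\tfrac12)\times\mathcal V,
\]
and let $du$ be the uniform law on this set. The \textit{carrier} $\omega_\kappa(z,u)$ is the following trip of speed $v$ inside $e$:
\begin{itemize}
\item if $\beta=\be_i$, it goes from $z$ to $x^+$ and leaves at time $i-1+t$;
\item if $\beta=-\be_i$, it goes from $x^-$ to $z$ and leaves at time $i-1+t$;
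\item if $\beta=\be_{i+1}-\be_i$, it goes from $x^-$ to $x^+$ and is at $z$ at time $i$;
\item if $\beta=\be_i-\be_{i+1}$, it goes from $x^+$ to $x^-$ and is at $z$ at time $i$.
\end{itemize}
It has the mark $(\kappa,z)$, and its other marks depend only on $u$. By (S), the image of $dz\,du$ under $\omega_\kappa$ is at most $C\mu$.

Consider a random list of trips whose law does not depend on $N$. We call it \textit{concealed} if it consists of carriers $\omega_{\kappa_l}(Z_l,U_l)$, $l\le q$, and of further trips $X_1,\dots,X_p$, with the following property. The law of $(Z,U,X)$ is absolutely continuous with respect to $\zeta\otimes du^{\otimes q}\otimes\mu^{\otimes p}$, where $\zeta$ is a finite measure whose one-dimensional marginals have bounded densities, and
\begin{equation}\label{eq:concealed}
\zeta(z_{l_1}\in b_1,\dots,z_{l_k}\in b_k)=o\big(N^{k-1}J^{-k}\big)\qquad\text{for }2\le k\le q,
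\end{equation}
uniformly over distinct indices and intervals of length at most $1/J$. Taking $q=0$, every list with a joint density with respect to a power of $\mu$ is concealed.

\begin{lemma}\label{lem:exchange}
Let two concealed lists be defined on the same probability space. If they almost surely produce the same counts for every $N$, then the sums of $g$ over the two lists are almost surely equal.
\end{lemma}

\begin{proof}
Let $E$ be an event on which the two densities in the definition, evaluated at the lists, are bounded by a constant. Such events exhaust the space, and their subevents are of the same type. So it suffices to show that the two sums have the same integral over $E$.

\textbf{Step 1.} Refine the cells into $O(J)$ intervals of length at most $1/J$, with $\eta$ and $\ell_e-\eta$ among the endpoints. Let $\epsilon_N\to0$ slowly. Remove from $E$ the outcomes for which some $Z_l$ lies in an interval shorter than $\epsilon_N/J$. Their probability is $O(\epsilon_N)$. Then replace each $Z_l$ by an independent uniform point of its interval. By \eqref{eq:marks}, this changes no count.

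On the remaining event, each sublist $S$ of one of the modified lists has a density $\rho_S$ with respect to $\mu^{\otimes|S|}$. If $S$ contains at most one modified carrier, $\rho_S$ is bounded uniformly in $N$. If it contains $k\ge2$ of them, then \eqref{eq:concealed} gives $\sup\rho_S\le\epsilon_N^{-k}\,o(N^{k-1})$. For $\epsilon_N$ decreasing slowly enough, we obtain
\[
\norm{\rho_S}^2\le\sup\rho_S=o\big(N^{|S|-1}\big)\qquad\text{whenever }|S|\ge2.
\]
When $|S|=1$, $\rho_S$ converges in $\LL^2(\mu)$ to the density of the original trip on $E$. Indeed, the removed event is negligible, and averaging over intervals of vanishing length converges strongly in $\LL^2(dz\,du)$.

\textbf{Step 2.} Take $\Pi$ independent of the lists. Since $F$ is a function of the counts, it takes the same value when either list is added to $\Pi$. Expand both sides by the identity
\[
F\Big(\Pi+\sum_j\delta_{\omega_j}\Big)=\sum_S\Big(\prod_{j\in S}D_{\omega_j}\Big)F(\Pi),
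\]
and integrate. All terms are integrable, by the Mecke formula and the boundedness of the densities. Hence $\sum_{S\ne\emptyset}\langle\sqrt N\,F_{|S|},\rho_S\rangle$ is the same for both lists. By \eqref{eq:kernels} and Step 1, the terms with $|S|\ge2$ tend to zero. The terms with $|S|=1$ pair the weakly convergent $g_N$ with strongly convergent densities, and their limits give the claim.
\end{proof}

\subsection{Balancing two lists}

The \textit{signature} of a trip is the integer vector made of the values $c_{i,e}$ and of the numbers of marks of each kind. It takes finitely many values.

The signature of any trip is an integer combination of signatures that short trips take with positive measure. To see this, suppose that the trip passes several nodes. Between any two successive nodes, choose a small stretch travelled without a tick. Cover the trip by pieces that each pass one node and overlap exactly on these stretches. The signature of the trip is the sum of those of the pieces, minus the sum of those of the stretches. All these trips are short, and their signatures are unchanged by small perturbations.

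Now take two lists with the same total signature, whose marks are at distance more than $\eta$ from the nodes. Pair the marks of the first list with marks of the same kind in the second. We may declare some pairs \textit{shared}, provided their positions coincide. For every other pair $(\kappa,z),(\kappa,z')$, draw an independent $u$, and append $\omega_\kappa(z',u)$ to the first list and $\omega_\kappa(z,u)$ to the second. We call this \textit{balancing}. The balanced lists have the same marks and the same total signature. By \eqref{eq:marks}, they produce the same counts.

\subsection{Solution of the exchange equations}

\textbf{Step 1: potentials.} Set $\varphi^\eta(\kappa,z)=\int g(\omega_\kappa(z,u))\,du$. This function is square-integrable on $(\eta,\ell_e-\eta)$. Take two carriers of kind $\kappa$, built with two values $\eta'<\eta$, at independent uniform positions $z,z'$ in this interval. Exchanging $z$ and $z'$ does not change the counts. By Lemma~\ref{lem:exchange}, $\varphi^\eta(\kappa,\cdot)-\varphi^{\eta'}(\kappa,\cdot)$ is constant on the interval. So there is a locally square-integrable $\varphi(\kappa,\cdot)$ on $(0,\ell_e)$ that differs from each $\varphi^\eta(\kappa,\cdot)$ by a constant. Put $\widetilde g=g-\sum_{\text{marks}}\varphi$.

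\textbf{Step 2: short trips.} Take two lists of independent short trips, drawn from $\mu$ conditioned on prescribed signatures with equal totals, and on all marks being more than $\eta$ away from the nodes. Balance them, with no shared pair. Each resulting list has a joint density, so Lemma~\ref{lem:exchange} applies. Integrating over the variables $u$ shows that the sums of $\widetilde g$ over the two original lists are almost surely equal. This holds for every small $\eta$.

Lists of length one show that, on short trips, $\widetilde g$ is a function of the signature. General lists show that this function respects every integer relation between signatures. Real relations between integer vectors are spanned by integer ones, so the function extends to a linear form. After adding constants to the $\varphi(\kappa,\cdot)$, we conclude that $g$ agrees on short trips with
\[
g_0(\omega):=\sum_{\text{marks of }\omega}\varphi(\kappa,z)+\sum_{i,e}\gamma_{i,e}\,c_{i,e}(\omega),
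\]
for some numbers $\gamma_{i,e}$. We use this formula to define $g_0$ on all of $\Omega$. Note that $g_0$ has the same sum over two balanced lists.

\textbf{Step 3: integrability.} We check that $\varphi(\kappa,\cdot)$ is square-integrable for the intensity, under $\mu$, of the marks of kind $\kappa$. Only a neighbourhood of an extremity $o$ of the edge needs attention.

Consider first an end mark near $o$, and suppose that the trip extends from it away from $o$, or that $o$ is not a dead end. Use the trips without ticks whose other end lies in the middle third of the same edge or of an adjacent one. Their two end positions have a joint density bounded below. Since $g\in\LL^2(\mu)$ and $\varphi$ is locally square-integrable, $\varphi(\kappa,\cdot)$ is square-integrable near $o$ for Lebesgue measure.

Suppose next that the trip extends towards a dead end $o$ at distance $t$. Its other end then lies between the mark and $o$, so the intensity of the mark is $O(t)$. Short trips without ticks contribute at least a constant times $t$, and their other end is covered by the previous case. The claim follows again from $g\in\LL^2(\mu)$.

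Finally, a tick mark has intensity $O(t)$ at distance $t$ from a dead end, and $O(1)$ near any other node. In both cases short trips contribute a matching lower bound, and their other marks are end marks. This proves the claim. Truncating $\varphi$, and noting that $c_{i,e}\in V_\lin$, we get $g_0\in V_\infty$.

\textbf{Step 4: the remainder depends only on the track.} Let $X$ and $X'$ have the law $\mu/\mu(\Omega)$, share the same track, and be conditionally independent given this track. Condition on their signatures, and on their marks being more than $\eta$ away from the nodes. Add independent short trips on both sides so that the total signatures agree. Then balance, declaring the tick marks of $X$ and $X'$ shared.

Given $X$, the end positions of $X'$ have a joint density, and conversely. Hence each balanced list has a joint density. The function $g-g_0$ vanishes on all the added trips, so Lemma~\ref{lem:exchange} gives $(g-g_0)(X)=(g-g_0)(X')$ almost surely. As $\eta$ and the signatures are arbitrary, $g=g_0+G(\tau)$ for some $G$ with $G(\tau)\in\LL^2(\mu)$.

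\textbf{Step 5: the remainder vanishes below the level.} Let $r$ be the level, which is $\infty$ when $J\ll N$. Draw $X$ from $\mu$ conditioned on a signature with $m<r$ ticks, and on its marks being more than $\eta$ away from the nodes. Start from the list $(X)$ and the empty list. Add independent short trips so that the signatures agree, and balance with no shared pair.

The list containing $X$ has a joint density. The other list contains the $m$ carriers of the tick marks of $X$. Let $\zeta$ be the law of their positions. Given these positions, all the other variables of that list have a joint density. For $2\le k\le m$, the left side of \eqref{eq:concealed} is $O(J^{-1-d})$ by \eqref{eq:pair}. So \eqref{eq:concealed} holds as soon as
\[
J^{k-1-d}\ll N^{k-1},
\]
and this is exactly the condition $J\ll J_k$. Both lists are therefore concealed, and Lemma~\ref{lem:exchange} gives $G(\tau(X))=0$. We have proved that $g=g_0+G(\tau)\ind_{\{m\ge r\}}$, which belongs to $V_r$.

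\textbf{Step 6: the case $J\ll N$.} Here $g=g_0$ by Step 5, and one more exchange is available. Fix an edge $e$, which we omit from the kinds, and hours $i,i'$ with $|i-i'|\le1$. Draw $z$ uniformly in $(\eta,\ell_e-\eta)$, and consider the list
\[
\omega_{-\be_i}(z,u),\qquad\omega_{\be_{i'}}(z,u'),
\]
with $u,u'$ independent. It is concealed, because the left side of \eqref{eq:concealed} is $O(1/J)=o(N/J^2)$.

This list has the same counts as a single trip between its two outer endpoints. If $i=i'$, we take a trip in hour $i$ with departure time and speed drawn as for carriers. If $i\ne i'$, we take a carrier of the mark $(\be_{i'}-\be_i,z)$. That trip has a density, so Lemma~\ref{lem:exchange} yields
\[
\varphi(-\be_i,z)+\varphi(\be_{i'},z)=\varphi(\be_{i'}-\be_i,z)\quad\text{for almost every }z,
\]
with the convention $\varphi(0,z)=0$. Hence $\varphi(\beta,z)=\sum_i\beta_i\psi_i(z)$, where $\psi_i=\varphi(\be_i,\cdot)=-\varphi(-\be_i,\cdot)$. The first case of Step 3, applied at each extremity, gives $\psi_i\in\LL^2(0,\ell_e)$.

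The map $\psi\mapsto\sum_{\text{marks on }e}\beta_i\psi(z)$ is continuous from $\LL^2(0,\ell_e)$ to $\LL^2(\mu)$. By \eqref{eq:marks}, it sends $\ind_{(0,x)}$ to $c_{i,x}-c_{i,e}$. Its range is thus contained in $V_\lin$, and so $g\in V_\lin$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Consequences of the projection formula}\label{app:cons}

\subsection{Local asymptotic normality}

We prove Corollary~\ref{cor:lan}. For bounded $w$, let $Q_w$ be the law of $Y$ under the intensity $N(1+w/\sqrt N)\mu$. We need $dQ_s/dQ_0$ for $s=\sum_kh_ks_k$. Fix $\epsilon>0$ and a bounded $w\in V$ with $\norm{w-Ps}\le\epsilon$.

The likelihood ratio of the complete data in direction $w$ is $\Lambda=\exp(\hPi(w)-\norm w^2/2+o_\PP(1))$, and $\EE[\Lambda^2]=\exp(\norm w^2)$. By \eqref{eq:lower}, $\Lambda$ is within $o_\PP(1)$ of a function of $Y$. By uniform integrability, $dQ_w/dQ_0=\EE[\Lambda\mid Y]$ is within $o(1)$ of $\Lambda$ in $\LL^1$.

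Now put $w_t=w+t(s-w)$ for $0\le t\le1$. Near a given $t_0$, split the corresponding intensity as
\[
\Big[\tfrac N2+(t-t_0)\sqrt N\,(s-w)\Big]\mu+\Big[\tfrac N2+\sqrt N\,w_{t_0}\Big]\mu.
\]
For large $N$, the second part adds independent counts whose law does not depend on $t$. The Fisher information of $t\mapsto Q_{w_t}$ at $t_0$ is thus at most that of the counts of the first part. The latter does not depend on $t_0$, and it tends to $2\norm{Ps-w}^2$ by Theorem~\ref{thm:main} applied with $N/2$. Integrating in $t$, the $\LL^1$ distance between $dQ_s/dQ_0$ and $dQ_w/dQ_0$ is at most $\sqrt2\,\epsilon+o(1)$. Letting $\epsilon\to0$ gives the result.\qed

\subsection{Strictness of the steps}

We prove Proposition~\ref{prop:strict}. Since $\sum_k\theta_ks_k=1$, we have $\theta^\top\mathcal I(V)\theta=\norm{P1}^2$, and $1\in V_\infty$. Consider the trips from $x$ to $x'>x$ that lie in one hour and in one small interval of an edge. On these trips, each $c_{i,z}$ is a function $w(x,x')$ satisfying $w(x,x'')=w(x,x')+w(x',x'')$ almost everywhere. By (S), this identity passes to $\LL^2$ limits. The constant $1$ does not satisfy it, so $1\notin V_\lin$.

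In the long street, suppose that $s_1$ has the same projection $w$ on $V_r$ and $V_{r+1}$. Since $s_1$ depends only on $v$, we get $\EE[w\mid\tau]=s_1(v)$ on trips with exactly $r$ ticks. Consider the rightward trips with ticks $1,\dots,r$ and position $y+tv$ at time $t$, for $(y,v)$ in the open set where $y>0$ and $y+(r+1)v$ is inside the street. On this set, $(y,v)$ has a density bounded below. Given $(y,v)$, the origin is uniform on $(y,y+v)$ and the destination is uniform on $(y+rv,y+(r+1)v)$.

On these trips, each generator of $V_{r+1}$ is a sum of functions of single marks. Its conditional expectation, multiplied by $v$, therefore has the form
\[
\sum_{l=0}^{r+1}\big[A_l(y+lv)+vB_l(y+lv)\big].
\]
Such functions are annihilated, as distributions, by $\prod_{l=0}^{r+1}(\partial_v-l\partial_y)^2$. The same holds for their $\LL^2$ limits, so $v\,s_1(v)$ is a polynomial on an interval. But it equals $v/(c+c'\exp(v))$ with $c,c'>0$, a contradiction.\qed

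\section{The posterior law of one trip}\label{app:trace}

We prove Theorem~\ref{thm:trace}. By linearity and approximation, we may assume that $f$ is an indicator. In case (b), set $r=2+d$. Call a trip \textit{long} if $m\ge r$. Let $\Omega_0$ be the event on which $X$ is conditioned. Put $U=(Z,\tau_r(X))$ in case (a), and $U=Z$ in case (b). The main task is to show that
\begin{equation}\label{eq:nothing}
\EE[f(X)\mid Y^+,U]-\EE[f(X)\mid U]\longrightarrow0\qquad\text{in mean square.}
\end{equation}
We integrate an entropy derivative over the size of the population. This idea comes from the area theorems of coding theory \cite{MMU} and from their use for all-or-nothing transitions \cite{RXZ}.

\textbf{Step 1: tokens.} Refine the cells into $O(J)$ intervals of length at most $1/J$, still called cells. Bisect them repeatedly to obtain $O(J_0)$ \textit{fine cells} of length at most $1/J_0$, where $J_0/J$ is a power of two. No constant below depends on $J_0$. We attach to each trip $\omega$ a set $A(\omega)$ of tokens $\alpha$, with weights $\rho_\alpha$:
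\begin{itemize}
\item a token of weight $1$ for each pair $(i,e)$ with $c_{i,e}(\omega)=1$;
\item a token of weight $1/J$ for the origin and another for the destination, recording this role, the kind and the cell;
\item if $\omega$ is not long, a token of weight $1/J$ for each tick mark, recording its kind and cell;
\item if $\omega$ is long, one token of weight $J_0^{-1-d}$, recording the kinds and fine cells of the whole track.
\end{itemize}
There is one exception. Tick tokens at the given tick in case (a), and origin tokens in case (b), record the fine cell and have weight $1/J_0$.

By \eqref{eq:marks}, the counts are a function of the numbers of tokens of each value. Each $\omega\in\Omega_0$ has one token $\alpha_0(\omega)$ that describes the observed mark. As $J_0\to\infty$, the $\sigma$-field of $\alpha_0(X)$ increases to that of $U$.

On a given route, the boundaries of the fine cells cut the $(y,v)$ plane along $O(J_0)$ lines. So there are $O(J_0^{1+d})$ track tokens, and $\sum_\alpha\rho_\alpha\le C$. For a set $B$ of tokens, put $\pi_B=\mu(B\subset A(\cdot))$, and discard the tokens with $\pi_\alpha=0$. If $B$ contains $k$ tick tokens, the coordinates $(x^0,x^e,y,v)$ give
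\[
\pi_B\le CJ^{(k-1-d)_+}\prod_{\alpha\in B}\rho_\alpha.
\]
Here, when $k\ge2$, we retain only two of the tick constraints, including the fine one if it is present. Consequently
\begin{equation}\label{eq:tokens}
\pi_\alpha\le C\rho_\alpha,\qquad\qquad\pi_B\le C\epsilon\,N^{|B|-1}\prod_{\alpha\in B}\rho_\alpha\quad\text{for }|B|\ge2,
\end{equation}
where $\epsilon=1/N+\sum_kJ^{k-1-d}/N^{k-1}$, and the sum runs over $2\le k\le\min(r-1,M)$. We have $\epsilon\to0$ in case (a) by the definition of the level. In case (b), $\epsilon\le2/N$ for every $J$.

\textbf{Step 2: the entropy derivative.} Let $W$ be the vector of token numbers of a Poisson process with intensity $t\mu$, and let $P_t$ be its law. Each $W_\alpha$ is Poisson with mean $t\pi_\alpha$. With $H$ denoting entropy, put
\[
\mathcal D(t)=\sum_\alpha H(W_\alpha)-H(W).
\]
Then $\mathcal D\ge0$ and $\mathcal D(0+)=0$. Let $P_t^\omega$ be the law of $W+\ind_{A(\omega)}$, and let $L_B(w)=\prod_{\alpha\in B}w_\alpha/(t\pi_\alpha)$. The identity $\frac{d}{dt}P_t=\int(P^\omega_t-P_t)\,\mu(d\omega)$ gives $\frac{d}{dt}H(W)=\int\KL(P^\omega_t\|P_t)\,\mu(d\omega)$. Applying the same formula to each $W_\alpha$, we obtain
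\[
\mathcal D'(t)=\int\Big[P_t^\omega\big(\log L_{A(\omega)}\big)-\KL(P_t^\omega\|P_t)\Big]\mu(d\omega),
\]
where $P(\phi)$ denotes the mean of $\phi$ under $P$. Termwise differentiation is legitimate, since $W$ is a linear function of finitely many Poisson variables and $-\log P_t(w)=O(1+|w|^2)$ on its support, locally uniformly in $t>0$.

Partition $\Omega_0$ according to the value of $(\alpha_0,f)$, and add the class $\Omega\setminus\Omega_0$. Let $\Gamma(\omega)$ be the class of $\omega$, and let $P_t^\Gamma$ be the average of $P_t^\omega$ over $\Gamma$. Put $A'(\omega)=A(\omega)\setminus\{\alpha_0(\omega)\}$ on $\Omega_0$, and $A'=A$ elsewhere. The chain rule and the Gibbs inequality give
\begin{gather*}
\int\KL(P_t^\omega\|P_t)\,d\mu=\int\KL(P_t^\omega\|P_t^{\Gamma(\omega)})\,d\mu+\sum_\Gamma\mu(\Gamma)\,\KL(P_t^\Gamma\|P_t),\\
P_t^\omega\big(\log L_{A'(\omega)}\big)-\KL(P_t^\omega\|P_t^{\Gamma(\omega)})\le\log P_t^{\Gamma(\omega)}\big(L_{A'(\omega)}\big).
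\end{gather*}
Since $L_A=L_{\alpha_0}L_{A'}$ on $\Omega_0$, it follows that
\[
\mathcal D'(t)\le\int\log P_t^{\Gamma(\omega)}\big(L_{A'(\omega)}\big)\,\mu(d\omega)-\sum_{\Gamma\subset\Omega_0}\mu(\Gamma)\,\KL\big(P_t^\Gamma\,\|\,L_{\alpha_0}P_t\big).
\]
The measure $L_{\alpha_0}P_t$ is a probability that depends on $\Gamma$ only through $\alpha_0$. So the last sum is at least $\mu(\Omega_0)$ times the mutual information between $f(X)$ and $W+\ind_{A(X)}$ given $\alpha_0(X)$. For $t\le N$, one obtains $Y^+$ from $W+\ind_{A(X)}$ by adding independent tokens and applying a function. Let $\mathcal M$ be the mutual information between $f(X)$ and $Y^+$ given $\alpha_0(X)$. Data processing and $\mathcal D(N)\ge0$ now yield
\begin{equation}\label{eq:area}
\mu(\Omega_0)\,\mathcal M\le\int_0^1\!\!\int\log P_{uN}^{\Gamma(\omega)}\big(L_{A'(\omega)}\big)\,\mu(d\omega)\,du,
\end{equation}
where $L$ is taken at $t=uN$.

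\textbf{Step 3: a first moment.} Expand the product defining $L_{A'}$, and sort the tokens according to the trips that supply them. The Mecke formula gives
\[
P_t^\Gamma(L_{A'})=\sum_{S\subset A'}\frac{\mu(S\subset A(\cdot)\mid\Gamma)}{\prod_{\alpha\in S}t\pi_\alpha}\ \sum_{\mathcal B}\ \prod_{B\in\mathcal B}\frac{t\pi_B}{\prod_{\alpha\in B}t\pi_\alpha},
\]
where $\mathcal B$ ranges over the partitions of $A'\setminus S$. The term with $S=\emptyset$ and singleton blocks equals $1$. Put $\rho_\Gamma=\rho_{\alpha_0}$ if $\Gamma\subset\Omega_0$, and $\rho_\Gamma=1$ otherwise. The function
\[
\xi(\omega)=1+\frac{\rho_{\Gamma(\omega)}}{\mu(\Gamma(\omega))}+\sum_{\alpha\in A(\omega)}\frac{\rho_\alpha}{\pi_\alpha}
\]
satisfies $\int\xi\,d\mu\le C$, because the weights have a bounded sum.

By \eqref{eq:tokens}, a block with $|B|\ge2$ contributes at most $C\epsilon(\xi/u)^{|B|}$. A nonempty $S$ contributes at most $C\epsilon(\xi/u)^{|S|+1}$. For this, apply \eqref{eq:tokens} to $S\cup\{\alpha_0\}$ when $\Gamma\subset\Omega_0$, and otherwise apply it to $S$ and use $\epsilon N\ge1$. Hence $P_{uN}^\Gamma(L_{A'})\le1+C\epsilon(\xi/u)^q$ for a fixed integer $q$. Since $\log(1+x)\le2q\,x^{1/(2q)}$, inequality \eqref{eq:area} gives
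\[
\mathcal M\le C\epsilon^{1/(2q)}\int_0^1\!\!\int\sqrt{\xi/u}\ d\mu\,du\le C\epsilon^{1/(2q)}.
\]
By Pinsker's inequality, the mean square of $\EE[f(X)\mid Y^+,\alpha_0(X)]-\EE[f(X)\mid\alpha_0(X)]$ is at most $\mathcal M/2$. Letting $J_0\to\infty$ for fixed $N$, martingale convergence gives \eqref{eq:nothing}.

\textbf{Step 4: conclusion.} In case (b), and in case (a) with $r=\infty$, the variable $U$ is a function of $Z$ and the proof is complete. Otherwise, consider the longest displayed chain of Subsection~\ref{ss:chains} through the cell of $Z$. By \eqref{eq:clean}, with probability tending to one, it has length one if $X$ is not long, and it gives the kinds of $\tau(X)$ and its positions within $\delta$ if $X$ is long. So $U$ can be estimated consistently from $(Y^+,Z)$.

Approximating $\EE[f(X)\mid U]$ in $\LL^2$ by bounded continuous functions of $U$, we see that it is within $o(1)$ of a function of $(Y^+,Z)$. Conditioning \eqref{eq:nothing} on $(Y^+,Z)$ then proves (a).\qed

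\section{Fixed counters and short time steps}\label{app:time}

We prove Theorem~\ref{thm:time}. A cell is now a pair (counter, time step). On a given route, the passage times are $y+x_j/v$, where the $x_j$ are the distinct positions of the counters along the route and $y$ is a time offset. The measure $\mu$ has a bounded density in $(x^0,x^e,y,v)$. Hence each mark has a bounded density, and \eqref{eq:pair} holds. Two passage times known up to $\delta$ determine the others up to $O(\delta)$, and so does one passage time together with the speed. These are the geometric facts on which the previous appendices rest.

\textbf{Step 1: reading the counts.} Sums over single marks are $\LL^2$ limits of linear combinations of the counts. If $r<\infty$, take $\delta=T/I$, so that all cells are good. Let the windows of a trip be its subsets of between $r$ and $M$ marks, and call a chain displayed when all its counts are positive. Lemma~\ref{lem:chains}, property \eqref{eq:clean} and the variance bound for $S$ hold with the same proofs. Inclusion--exclusion over sets of counters expresses each $G(\tau)\ind_{\{m\ge r\}}$ through windows. This gives \eqref{eq:lower}.

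\textbf{Step 2: exchanges.} For $t\in(\eta,T-\eta)$, the carrier of $(j,t)$ passes counter $j$ at time $t$. Its speed is uniform, and its endpoints are uniform in small intervals on either side of the counter. We choose these intervals so that the carrier has length at most $\ell_0$, meets no other counter and stays within $[0,T]$. Lemma~\ref{lem:exchange} then holds with $I$ in place of $J$, by the same proof.

Two trips with the same track produce the same counts, so any weak limit $g$ is a function of the track. Let $\varphi$ be its restriction to tracks with one mark. The intensity of the mark $(j,t)$ is $O(\min(t,T-t))$, and under (S) the trips that pass only counter $j$ give a matching lower bound. Hence $\varphi$ is square-integrable for this intensity, and $\sum_{\text{marks}}\varphi$ belongs to $V_r$.

A trip with $m<r$ marks produces the same counts as the list of the carriers of its marks. This list is concealed, by \eqref{eq:pair} and the definition of the level. Thus $g=\sum_{\text{marks}}\varphi$ on $\{m<r\}$, and $g\in V_r$. By \eqref{eq:kernels}, this proves the first assertion of the theorem.

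\textbf{Step 3: tracing.} In Appendix~\ref{app:trace}, replace $J$ by $I$ and tick marks by passages, and omit the tokens for origins, destinations and pairs $(i,e)$. The fine cells cut the $(y,1/v)$ plane along straight lines, so the weights again have a bounded sum, and \eqref{eq:tokens} holds. Steps 2 and 3 of that appendix use only these two facts, and its Step 4 uses only \eqref{eq:clean}. This proves the second assertion.\qed

\end{document}
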